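# Multi-Layer Sparse Coding: The Signals Determine the Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multi-layer sparse model with dense dictionaries, the zeros of the intermediate representations come from cancellations, and the signals fill a union of low-dimensional subspaces. In this paper we ask whether that union reveals the network that produced it. For generic dictionaries with at least two zeros per layer, we give a necessary and sufficient condition: the hidden widths must increase, and the deepest layer must retain fewer degrees of freedom than every layer before it, though at least one. Under this condition the signal set determines the depth, the widths, the sparsity levels and all the dictionaries, up to permutation and scaling. Every other multi-layer model with the same signals, of any architecture, has strictly more parameters. The condition can hold for two-dimensional signals at any depth, so a finite set of lines in the plane may determine an arbitrarily deep network. The proof recovers the hidden zero patterns from a six-term identity among the slopes of the subspaces. Finally, we show that polynomially many random signals suffice when the architecture is known.

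## 1. Introduction

The sparse synthesis model describes a signal $\mathbf x\in\mathbb R^n$ as $\mathbf D\boldsymbol\gamma$, where $\mathbf D$ is a dictionary and $\boldsymbol\gamma$ has few non-zeros. The dictionary is usually learned from examples. A classical justification for doing so is that, under suitable conditions, the examples determine its atoms up to order and scale [5–8].

The multi-layer extension of this model [2, 3] decomposes each representation again: $\mathbf x=\mathbf D_1\boldsymbol\gamma_1$, $\boldsymbol\gamma_1=\mathbf D_2\boldsymbol\gamma_2$, and so on, with every $\boldsymbol\gamma_i$ sparse. Early constructions achieved this by making the deeper dictionaries sparse. Aberdam, Sulam and Elad [1] showed that dense dictionaries can be used as well, by treating the intermediate zeros as analysis constraints on the deepest representation. If that representation has $s_k$ non-zeros and obeys $r$ independent constraints, it has $s_k-r$ degrees of freedom. Their analysis assumes known dictionaries, and they leave dictionary learning for future work.

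A question precedes any such learning algorithm: *do the signals determine the hidden layers at all?* There are reasons for doubt. The product $\mathbf D_1\cdots\mathbf D_k$ has a continuum of dense factorizations. A single atom of this product violates the intermediate constraints. Moreover, when $s_k-r=1$ the subspaces are lines, so intersecting them, as one does in the single-layer theory, reveals nothing.

We show that the answer depends on one sequence of integers. Let $c_i$ be the number of non-zeros in layer $i$ minus the number of zeros in the layers before it. Thus $c_k=s_k-r$, and we set $c_0=n$. Consider generic dictionaries of increasing widths, with at least two zeros per layer and $c_k\ge1$. If $c_i\le c_k$ for some $i<k$, the deepest layer leaves no trace in the signal set. Otherwise, the signal set determines the entire network.

The main difficulty is that the subspaces come without their zero patterns. We attach one number, a *slope*, to each subspace, and classify the smallest algebraic relations among these numbers. The relations tell us which patterns differ by moving a single zero. Once the patterns are known, explicit rational formulas give the dictionaries.

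Section 2 reviews earlier work, and Section 3 states the main theorem. Section 4 introduces the slopes, which Section 5 uses to recover the model. Section 6 treats finitely many samples, and Section 7 concludes. The longer proofs are in the appendices.

### 1.1. Notations

Layer $i$ has width $m_i$, sparsity $s_i$ and co-sparsity $\ell_i=m_i-s_i\ge0$, and $m_0=n$. We write $\mathbf D_{(i,j)}=\mathbf D_i\cdots\mathbf D_j$ and $\mathbf D_{(k)}=\mathbf D_{(1,k)}$. A *unit* is a coordinate of one of $\boldsymbol\gamma_1,\dots,\boldsymbol\gamma_k$. For a set $P$ of units, $P-p+q$ stands for $(P\setminus\{p\})\cup\{q\}$. Algebraic dependence is over $\mathbb Q$ unless stated otherwise.

## 2. Dictionary Uniqueness Background

### 2.1. One Layer

Uniqueness of a single dictionary was established by Georgiev, Theis and Cichocki [5] and by Aharon, Elad and Bruckstein [6]. Hillar and Sommer [7] proved it under the spark condition alone. Garfinkle and Hillar [8] added stability and allowed competing dictionaries of a different size, and Cohen and Gillis [9] reduced the number of samples for complete dictionaries. In all these results the signals span subspaces generated by atoms. The intermediate constraints of a dense multi-layer model destroy this property.

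### 2.2. Several Layers

The closest result we know is that of Ba [10]. It recovers a cascade of dictionaries from a good initialization when all but the outer one have sparse columns, and it explicitly sets the co-sparse case aside. The deep models of Arora et al. [11] also have sparse connections. Malgouyres and Landsberg [12] identify structured factors from their product. The algorithms in [3, 4] train multi-layer dictionaries without a guarantee of identification. We know of no identifiability theorem for the dense model of [1].

### 2.3. Unlabeled Measurements

Our strategy comes from the reconstruction of point sets from unlabeled distances [13–15]. We borrow two ideas from that literature. One is a dimension count that forces a competing explanation to be generic [14]. The other is to recognize small configurations by the polynomial identity they satisfy [13, 15]. The identity used here is the classical involution relation of a complete quadrilateral [16]; see also [17]. What we need to prove is its converse within the multi-layer model.

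## 3. The Multi-Layer Model and Its Signal Set

### 3.1. Definitions

**Definition 3.1** (ML-SC model [1]). A model $\mathcal M$ consists of dictionaries $\mathbf D_i\in\mathbb R^{m_{i-1}\times m_i}$ and sparsity levels $s_i$, for $1\le i\le k$. Its *signal set* $\mathcal X$ consists of all $\mathbf x=\boldsymbol\gamma_0$ that admit representations
$$\boldsymbol\gamma_{i-1}=\mathbf D_i\boldsymbol\gamma_i,\qquad \|\boldsymbol\gamma_i\|_0\le s_i\qquad(1\le i\le k).$$
The depth, widths and sparsity levels form its *architecture*.

A *pattern* is a set $P$ of units with exactly $\ell_i$ members in each layer $i$. Let $X_P$ be the subspace of signals that admit representations vanishing on $P$. Then $\mathcal X=\bigcup_PX_P$. In the notation of [1], $X_P=\mathbf D_{(k)}^{\Lambda_k}\ker\boldsymbol\Phi^{\Lambda_k}$.

A model is *generic* if the entries of its dictionaries are algebraically independent. This holds almost surely when the entries have a joint density, for instance when they are Gaussian.

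Two models are *equivalent* if they have the same architecture and differ only by permuting and rescaling the units within each layer. Equivalent models have the same signal set. After discounting the scales, the number of parameters is
$$\nu(\mathcal M)=\sum_{i=1}^k(m_{i-1}-1)\,m_i .$$
Indeed, rescaling layers $1,\dots,k$ of a generic model in turn, we can make the first row of each dictionary consist of ones. The remaining $\nu(\mathcal M)$ entries of these *normalized dictionaries* are algebraically independent.

**Definition 3.2** (Identifiability). A model $\mathcal M$ is *identifiable* if every model $\mathcal M'$ with the same signal set and with $\nu(\mathcal M')\le\nu(\mathcal M)$ is equivalent to $\mathcal M$.

The competitor $\mathcal M'$ may have any architecture, and its dictionaries need not be generic. Some bound on its size is unavoidable, since one can always append an identity layer.

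### 3.2. Identifiability

Define
$$c_0=n,\qquad c_i=s_i-\sum_{j<i}\ell_j=m_i-\sum_{j\le i}\ell_j,\qquad d=c_k .$$

**Theorem 3.3.** *Let $\mathcal M$ be a generic model with $k\ge2$ layers and $\ell_i\ge2$ for all $i$. Then $\mathcal M$ is identifiable if and only if*
$$m_1<m_2<\dots<m_k\qquad\text{and}\qquad 1\le d<c_i\ \text{ for all }\ 0\le i<k. \tag{3.1}$$

The proof is completed in Section 5.3. We first note three consequences.

1. *Low signal dimension.* The only requirement on $n$ is $n\ge d+1$. In comparison, the condition in [1] for unique representations under a known redundant effective dictionary requires $n\ge2d$.

2. *Planar signals.* Take $n=2$, widths $4,6,\dots,2k,2k+1$, and two zeros per layer. Then $c_i=2$ for $i<k$ and $d=1$. The signal set is a finite set of lines in the plane, and it determines all $k$ dictionaries.

3. *An abrupt transition.* Take $n\ge2$ and $m_i=2^in$, with half of each layer equal to zero. Then every $c_i$ equals $n$, and Lemma 3.4 below gives $\mathcal X=\mathbb R^n$. One more zero in the deepest layer makes the whole network identifiable.

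### 3.3. Invisible Layers

The next lemma describes what happens when the second condition in (3.1) fails.

**Lemma 3.4.** *Consider a generic model with $m_1\le\dots\le m_k$, and let $j\in\{0,\dots,k\}$ be the smallest index minimizing $c_j$. If $j<k$, then $\mathcal X$ is the signal set of the first $j$ layers alone, understood as $\mathbb R^n$ when $j=0$. If $j=k$ and $d\le0$, then $\mathcal X=\{\mathbf 0\}$.*

Appendix A proves this lemma and the necessity of (3.1).

## 4. The Slopes of a Model

### 4.1. Staircase Coordinates

Suppose that $m_1\le\dots\le m_k=:m$. Let $\mathbf B_0\in\mathbb R^{n\times m_1}$ and $\mathbf B_i\in\mathbb R^{m_i\times m_i}$ have algebraically independent entries, and put
$$\mathbf D_1=\mathbf B_0\mathbf B_1^{-1},\qquad \mathbf D_i=\mathbf B_{i-1}\,[\,\mathbf I\ \ \mathbf 0\,]\,\mathbf B_i^{-1}\quad(i\ge2).$$
Every tuple in which $\mathbf D_2,\dots,\mathbf D_k$ have full row rank has this form for some $\mathbf B_0$ and some invertible $\mathbf B_1,\dots,\mathbf B_k$. The dictionaries just defined are therefore generic. All generic tuples satisfy the same polynomial identities over $\mathbb Q$, so we may use this tuple when studying a single generic model.

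Write $\boldsymbol\gamma_k=\mathbf B_k\mathbf w$ with $\mathbf w\in\mathbb R^m$. The value of a unit $e$ in layer $i$ is then a linear form $a_e(\mathbf w)$ in the first $m_i$ coordinates. Each signal entry is a linear form $x_h(\mathbf w)$ in the first $m_1$ coordinates. The coefficients of all these forms are independent indeterminates. We count the signal forms as belonging to layer 1 in the following criterion.

> **(I)** A set of these forms is linearly independent if, for each $i$, at most $m_i$ of them belong to layers $1,\dots,i$.

To see this, order the forms by layer. The hypothesis allows us to specialize the $j$th form to the $j$th coordinate.

Call a model *regular* if it is generic, $m_1\le\dots\le m_k$, all $\ell_i\ge1$, and $1\le d<c_i$ for $0\le i<k$. We allow $k=1$. In a regular model a pattern has $m-d$ units. For $i<k$, at most $m_i-d-1$ of them lie in layers $1,\dots,i$. Hence (I) gives:

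> **(B)** In a regular model, any $m$ of the forms that include all but at most one of the forms of some pattern are a basis.

### 4.2. Slopes and Exchanges

Fix a regular model and a pattern $P$. By (B), the forms $x_1,\dots,x_d$ and $a_p$, $p\in P$, are a basis. Denote the dual basis by $\mathbf t_1,\dots,\mathbf t_d$ and $\mathbf v_p$, $p\in P$. Then $\dim X_P=d$, and
$$\mathbf M_P=[\,\mathbf x(\mathbf t_1)\ \cdots\ \mathbf x(\mathbf t_d)\,]$$
is the unique basis matrix of $X_P$ whose top $d\times d$ block is the identity.

Write $g=x_d$, $f=x_{d+1}$ and $\mathbf w_P=\mathbf t_d$, so that $g(\mathbf w_P)=1$. The *slope* of $P$ is
$$z_P=f(\mathbf w_P)=(\mathbf M_P)_{d+1,d}.$$
It depends only on the subspace $X_P$. For $n=2$ it is the usual slope of a line.

By (B), $f(\mathbf v_p)\ne0$ for $p\in P$, and $a_q(\mathbf w_P)\neq0$ for $q\notin P$. We may thus define
$$A_{qp}=\frac{a_q(\mathbf v_p)}{a_q(\mathbf w_P)\,f(\mathbf v_p)}\qquad(q\notin P,\ p\in P).$$
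These numbers are unchanged by rescaling the units. When convenient we use the *$P$-scaling*, in which all $f(\mathbf v_p)$ and $a_q(\mathbf w_P)$ equal one.

An *exchange* $p\to q$ replaces $p\in P$ by a unit $q\notin P$ of the same layer. Patterns that differ by one exchange are *adjacent*, or *neighbors*.

**Lemma 4.1.** *In a regular model the following hold.*

*(a) Distinct patterns have distinct slopes.*

*(b) Put $\zeta_Q=1/(z_P-z_Q)$. If $Q$ is obtained from $P$ by the exchange $p\to q$, then $\zeta_Q=A_{qp}$. If it is obtained by two disjoint exchanges $p\to q$ and $p'\to q'$, then*
$$\zeta_Q=\frac{\alpha\beta-\mu\eta}{\alpha+\beta-\mu-\eta},\qquad\text{where }\begin{pmatrix}\alpha&\mu\\ \eta&\beta\end{pmatrix}=\begin{pmatrix}A_{qp}&A_{qp'}\\ A_{q'p}&A_{q'p'}\end{pmatrix}. \tag{4.1}$$

*(c) The slope $z_P$ and the entries $A_{qp}$ with $\operatorname{layer}(p)\le\operatorname{layer}(q)$ are algebraically independent over the field generated by the other entries of $A$.*

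*Proof.* (a) Vary $a_p$, $p\in P$, in the direction of a form $b$. Differentiating the equations that define $\mathbf w_P$ gives
$$\dot{\mathbf w}_P=-b(\mathbf w_P)\,\mathbf v_p,\qquad \dot z_P=-b(\mathbf w_P)\,f(\mathbf v_p). \tag{4.2}$$
Taking $b=g$ shows that $z_P$ depends on $a_p$ for every $p\in P$. It does not depend on $a_q$ for $q\notin P$.

(b) Use the $P$-scaling, and let $Q$ be obtained by removing a set $S$ and inserting a set $T$. Then $\mathbf w_Q=\mathbf w_P+\sum_{p\in S}\tau_p\mathbf v_p$, where $A_{TS}\boldsymbol\tau=-\mathbf 1$. The matrix $A_{TS}$ is invertible by (B) applied to $Q$. Thus $z_P-z_Q=\mathbf 1^{\mathsf T}A_{TS}^{-1}\mathbf 1$, which gives both formulas.

(c) Consider the substitutions $f\mapsto f+\tau g$ and, for $\operatorname{layer}(p)\le\operatorname{layer}(q)$, $a_q\mapsto a_q+\tau a_p$. They preserve the staircase shape and the dual basis. The first shifts $z_P$ by an arbitrary amount and fixes $A$. The second shifts $A_{qp}$ by an arbitrary amount and fixes $z_P$ and all other entries. Any polynomial identity survives these substitutions, so its coefficients with respect to the shifted quantities all vanish. ∎

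## 5. Recovering the Model

### 5.1. When the Patterns Are Known

The *star* of $P$ consists of $P$, its neighbors, and all patterns obtained from $P$ by two exchanges in different layers.

**Lemma 5.1.** *The normalized dictionaries of a regular model are rational functions of the matrices $\mathbf M_Q$, with $Q$ in the star of $P$. These functions have rational coefficients and depend only on $P$ and the architecture.*

Appendix B gives the formulas. They imply that a competitor cannot save parameters by choosing special dictionaries.

**Lemma 5.2.** *Let $\mathcal M$ be regular and let $\mathcal M'$ be any model. Suppose that each $X_Q$, with $Q$ in the star of $P$, is the subspace of some pattern of $\mathcal M'$. Then $\nu(\mathcal M')\ge\nu(\mathcal M)$. If equality holds, $\mathcal M'$ is a rescaling of a generic model, and in particular its dictionaries have no zero entry.*

*Proof.* The signals of $\mathcal M'$ span at least two dimensions, so all its widths are at least two. Rescale its layers in turn so that each non-zero dictionary column has an entry equal to one, and mark that entry. In a zero column, mark any entry. Let $K$ be the field generated by the $\nu(\mathcal M')$ unmarked entries.

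Every pattern subspace of $\mathcal M'$ has a basis over $K$, so the matrices $\mathbf M_Q$ have entries in $K$. By Lemma 5.1, $K$ contains $\nu(\mathcal M)$ algebraically independent numbers. This proves the inequality.

If equality holds, the unmarked entries are algebraically independent. No column is then zero, so all marked entries equal one. Rescale the units by reals that are algebraically independent over $K$. These factors can be read off the marked entries, layer by layer. The new entries thus generate a field whose transcendence degree equals their number, so the rescaled model is generic. ∎

### 5.2. Finding the Patterns

An *octahedron* is a set of six patterns $S+e+e'$, where $S$ is fixed and $\{e,e'\}$ ranges over the pairs from four units outside $S$ in one layer. Two of its patterns are *opposite* if their pairs are disjoint, and they are adjacent otherwise. If $\ell_i,s_i\ge2$, every two patterns that differ by an exchange in layer $i$ lie in an octahedron.

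**Lemma 5.3** (Six-slope test). *In a regular model, six distinct patterns $P_1,Q_1,P_2,Q_2,P_3,Q_3$ satisfy*
$$\det\begin{pmatrix}1&z_{P_1}+z_{Q_1}&z_{P_1}z_{Q_1}\\ 1&z_{P_2}+z_{Q_2}&z_{P_2}z_{Q_2}\\ 1&z_{P_3}+z_{Q_3}&z_{P_3}z_{Q_3}\end{pmatrix}=0 \tag{5.1}$$
*if and only if they form an octahedron in which each $P_j$ is opposite to $Q_j$.*

The proof is in Appendix C. Since (5.1) involves only the subspaces, adjacency can be read from the unlabeled signal set.

Adjacency leaves one ambiguity: it is unaffected by swapping the roles of zeros and non-zeros in a layer. The next lemma, proved in Appendix D, excludes such swaps.

**Lemma 5.4.** *Let $\mathcal M$ be as in Theorem 3.3 and satisfy (3.1). Let $\mathcal M'$ be regular with all $\ell_i',s_i'\ge2$. Let $\pi$ map the star of $P$ to patterns of $\mathcal M'$, with $X'_{\pi(Q)}=X_Q$. Suppose that*

1. *$\pi$ preserves every adjacency in the star that involves a neighbor of $P$;*
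2. *$\pi$ is an isomorphism from the adjacency graph on the neighbors of $P$ to that on the neighbors of $\pi(P)$.*

*Then $\mathcal M'$ is equivalent to $\mathcal M$.*

### 5.3. Proof of Sufficiency in Theorem 3.3

Assume (3.1). Then $s_i\ge c_i\ge2$ for $i<k$, and $s_k\ge d+\ell_1\ge3$. Let $\mathcal M'$ have signal set $\mathcal X$, with $\nu(\mathcal M')\le\nu(\mathcal M)$.

*The competitor is generic.* A real subspace contained in a finite union of subspaces lies in one of them. Hence for each $P$ there are $Q$ and $R$ with $X_P\subseteq X'_Q\subseteq X_R$. The outer two have dimension $d$, so $X_P=X'_Q$. By Lemma 5.2, $\nu(\mathcal M')=\nu(\mathcal M)$, and we may assume that $\mathcal M'$ is generic. The same argument shows that no model with signal set $\mathcal X$ has fewer parameters, and that none with equally many has a zero dictionary entry.

*The competitor is regular.* If $\ell_i'=0$, a change of basis in layer $i$ creates a zero entry in $\mathbf D_i'$ without changing $\mathcal X$. If $m_i'>m_{i+1}'$ for some $i\ge1$, take $\mathbf y\ne\mathbf 0$ with $\mathbf y^{\mathsf T}\mathbf D_{i+1}'=\mathbf 0$. Adding a suitable multiple of $\mathbf y^{\mathsf T}$ to a row of $\mathbf D_i'$ again creates a zero entry without changing $\mathcal X$. Both cases are therefore impossible.

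The set $\mathcal X$ is neither $\{\mathbf 0\}$ nor $\mathbb R^n$, and a proper truncation of $\mathcal M'$ has too few parameters to generate it. Lemma 3.4 now shows that $\mathcal M'$ is regular. Its pattern subspaces are distinct and of equal dimension. So there is a bijection $\pi$ between the patterns of the two models with $X'_{\pi(P)}=X_P$.

*The patterns correspond.* The map $\pi$ preserves slopes. By Lemma 5.3, applied in both models, it sends adjacent patterns to patterns that differ by an exchange in a layer with $\ell_i',s_i'\ge2$. The adjacency graph of $\mathcal M$ is connected, so all images of $\pi$ would agree in any layer with $\ell'_i=1$ or $s'_i=1$. As $\pi$ is onto, there is no such layer.

The same test now applies to $\pi^{-1}$, so $\pi$ is an isomorphism of adjacency graphs. Lemma 5.4 completes the proof. ∎

## 6. Identification from Samples

The signal set may have exponentially many subspaces, but Lemma 5.4 uses only one star. This leads to a finite-sample guarantee. Following the sampling procedure of [1], draw a pattern $P$ uniformly, and then draw a signal from a distribution with a density on $X_P$.

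**Theorem 6.1.** *Let $\mathcal M$ be as in Theorem 3.3 and satisfy (3.1), and put $N=n+m_1+\dots+m_k$. Draw*
$$T\ge C\,N^4\big(N^3\log N+\log(1/\delta)\big)$$
*independent signals, where $C$ is a suitable absolute constant. With probability at least $1-\delta$, the following holds. Every model of the same architecture that contains these signals, and whose pattern subspaces have dimension at most $d$, is equivalent to $\mathcal M$.*

The proof is in Appendix E. No two samples need lie in the same subspace, and no pattern is observed. The bound on the competitor's dimension cannot be dropped: if $n\le\min_is_i$, suitable sparse dictionaries generate all of $\mathbb R^n$. We have not optimized the exponent of $N$.

## 7. Conclusions

The intermediate zeros of a dense multi-layer model determine the factorization of its effective dictionary. For generic models with at least two zeros per layer, condition (3.1) says exactly when the generating network is the unique smallest description of its signals. The quantity $s_k-r$, which governs the oracle error in [1], also governs this question once it is compared with the corresponding quantity at each shallower layer.

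Our results concern noiseless signals and do not cover layers with exactly one zero. They also do not provide an efficient algorithm for learning from random samples. Stability to noise and the extension to convolutional dictionaries remain open.

## Appendix A. Non-Identifiable Models

*Proof of Lemma 3.4.* Use staircase coordinates and fix a pattern $P$. It has $m_i-c_i$ units in layers $1,\dots,i$.

If $j=0$, then $m_i-c_i+n\le m_i$ for all $i\ge1$. By (I), the forms of $P$ and the signal forms are jointly independent. Hence $X_P=\mathbb R^n$.

If $1\le j<k$, restrict the forms of $P$ in layers beyond $j$ to the coordinates beyond $m_j$. For $i>j$, the number of these forms in layers up to $i$ is
$$(m_i-c_i)-(m_j-c_j)\le m_i-m_j .$$
The argument for (I) shows that the restrictions are independent. Every choice of the first $m_j$ coordinates of $\mathbf w$ therefore extends to a solution of the deeper constraints. Those coordinates determine $\mathbf x,\boldsymbol\gamma_1,\dots,\boldsymbol\gamma_j$, so the deeper layers impose no restriction on the signal.

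If $j=k$ and $d\le0$, discard the $-d$ shallowest units of $P$. Of the $m$ remaining units, $\max(0,m_i-c_i+d)\le m_i$ lie in layers up to $i$. Their forms are a basis by (I), so $X_P=\{\mathbf 0\}$. ∎

*Proof of necessity in Theorem 3.3.* In each case we exhibit an inequivalent model with the same signal set and the same number of parameters.

Suppose that $m_i>m_{i+1}$ for some $i\ge1$. As in Section 5.3, we can create a zero entry in $\mathbf D_i$ without changing $\mathcal X$. The result is not equivalent to a generic model.

Suppose that $m_i=m_{i+1}$ for some $i\ge1$. If this width is two, then $s_i=0$ and all dictionaries give $\mathcal X=\{\mathbf 0\}$. Otherwise interchange $\boldsymbol\gamma_i$ and $\boldsymbol\gamma_{i+1}$. That is, swap $s_i$ with $s_{i+1}$ and replace $\mathbf D_i,\mathbf D_{i+1},\mathbf D_{i+2}$ by
$$\mathbf D_i\mathbf D_{i+1},\qquad \mathbf E=\mathbf D_{i+1}^{-1},\qquad \mathbf D_{i+1}\mathbf D_{i+2},$$
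omitting the last matrix if $i+1=k$. The signal set is unchanged. Equivalence would make $E_{11}E_{22}/(E_{12}E_{21})$ a ratio of monomials in the entries of $\mathbf D_{i+1}$. This is impossible, since the four cofactors involved are non-proportional irreducible polynomials of degree at least two.

Finally, suppose that the widths increase but the second condition in (3.1) fails. By Lemma 3.4, $\mathcal X$ is the same for all generic choices of $\mathbf D_k$. These choices give infinitely many normalized tuples, while each equivalence class contains only finitely many. ∎

## Appendix B. Proof of Lemma 5.1

Use the $P$-scaling. We compute the value of every form on the basis $\mathbf t_1,\dots,\mathbf t_d,(\mathbf v_p)_{p\in P}$. The values of the forms $a_p$ are known by duality, and the vectors $\mathbf x(\mathbf t_h)$ are the columns of $\mathbf M_P$.

**One exchange.** For a neighbor $Q=P-p+q$, the columns of $\mathbf M_Q$ are the images under $\mathbf x$ of $\mathbf t_h-a_q(\mathbf t_h)\mathbf v_p/A_{qp}$. Thus
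$$\mathbf M_P-\mathbf M_Q=\frac{1}{A_{qp}}\;\mathbf x(\mathbf v_p)\,\big(a_q(\mathbf t_1),\dots,a_q(\mathbf t_d)\big).$$
Entry $(d+1,d)$ gives $A_{qp}$. The last column then gives $\mathbf x(\mathbf v_p)$, and row $d+1$ gives the values $a_q(\mathbf t_h)$. Every unit takes part in some exchange. It remains to find the entries of $A$ that connect different layers.

**Two exchanges.** We may assume $k\ge2$, so that all $s_i\ge2$. We need two consequences of (B).

- $A_{qp}\ne A_{q'p}$ whenever $q\ne q'$. Otherwise $\mathbf v_p-A_{qp}\mathbf w_P$ would be annihilated by $x_1,\dots,x_{d-1}$ and by the forms of $P-p+q+q'$.
- $A_{qp}\ne A_{qp'}$ whenever $p\to q$ is an exchange and $p'\neq p$. Otherwise $\mathbf v_p-\mathbf v_{p'}$ would be annihilated by $x_1,\dots,x_{d+1}$ and by the forms of $(P-p+q)-p'$.

Take layers $i<j$. Fix $p\in P$ and distinct $q_1,q_2\notin P$ in layer $i$. Fix $p'\in P$ and distinct $q_1',q_2'\notin P$ in layer $j$. For $q\in\{q_1,q_2\}$ and $q'\in\{q_1',q_2'\}$, denote the quantities in (4.1) by $\alpha_q,\mu_q,\beta_{q'},\eta_{q'},\zeta_{qq'}$. The $\alpha$, $\beta$ and $\zeta$ are known. Omitting subscripts, (4.1) gives
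$$\alpha-\zeta=\frac{(\alpha-\mu)(\alpha-\eta)}{\alpha+\beta-\mu-\eta},\qquad \beta-\zeta=\frac{(\beta-\mu)(\beta-\eta)}{\alpha+\beta-\mu-\eta}. \tag{B.1}$$
Both are non-zero by the two facts above. Therefore the unknowns $U_q=1/(\mu_q-\alpha_q)$ and $V_{q'}=1/(\eta_{q'}-\beta_{q'})$ satisfy the four linear equations
$$(\alpha_q-\zeta_{qq'})\,U_q+(\beta_{q'}-\zeta_{qq'})\,V_{q'}=-1. \tag{B.2}$$

This system is non-singular. Indeed, a non-zero solution of the homogeneous system would have four non-zero entries. By (B.1), the $2\times2$ matrix with entries $(\alpha_q-\eta_{q'})/(\beta_{q'}-\mu_q)$ would then have rank one. So
$$\frac{\alpha_{q_1}-\eta_{q_1'}}{\alpha_{q_2}-\eta_{q_1'}}$$
would be a rational function of entries of $A$ other than $\eta_{q_1'}$. Since $\alpha_{q_1}\ne\alpha_{q_2}$, the same would hold for $\eta_{q_1'}=A_{q_1'p}$ itself. This contradicts Lemma 4.1(c). Solving (B.2) for all choices of units thus gives the remaining entries of $A$.

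**The dictionaries.** For each $i\ge0$ we now know the matrix $\boldsymbol\Gamma_i$ of the map $\mathbf w\mapsto\boldsymbol\gamma_i$ in our basis. It has full row rank for $i\ge1$. The $P$-scaled dictionary $\mathbf D_i$ is the unique solution of $\mathbf D_i\boldsymbol\Gamma_i=\boldsymbol\Gamma_{i-1}$, and normalizing it takes only rational operations. ∎

## Appendix C. Proof of Lemma 5.3

### C.1. Octahedra Satisfy the Identity

Take $P$ in the octahedron, and let $Q$ be opposite to it. By Lemma 4.1(b), in the coordinate $1/(z_P-z)$ the three opposite pairs become $(\infty,\zeta_Q)$, $(\alpha,\beta)$ and $(\mu,\eta)$. Equation (4.1) says that
$$(\alpha-\zeta_Q)(\beta-\zeta_Q)=(\mu-\zeta_Q)(\eta-\zeta_Q),$$
and this common value $\kappa$ is non-zero by Lemma 4.1(a). The Möbius involution $y\mapsto\zeta_Q+\kappa/(y-\zeta_Q)$ thus swaps each pair. In the coordinate $z$, this involution has a non-trivial equation $\kappa_0+\kappa_1(z+z')+\kappa_2zz'=0$. This gives (5.1).

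### C.2. There Are No Other Short Relations

We prove a stronger converse: *a set of at most six patterns with algebraically dependent slopes is an octahedron.*

Regard the slopes as rational functions of the staircase coefficients. Their differentials are linearly dependent over the field of these functions. After discarding terms with zero coefficient, we have
$$\sum_{j=1}^t\lambda_j\,\mathrm dz_j=0,\qquad \lambda_j\ne0,$$
for distinct patterns $P_1,\dots,P_t$ with $t\le6$. Slopes are non-constant, so $t\ge2$.

Write $\mathbf w_j=\mathbf w_{P_j}$ and $T_e=\{j:e\in P_j\}$. For $j\in T_e$, let $u_j(e)\ne0$ be the number $f(\mathbf v_e)$ computed for the pattern $P_j$. For $j\notin T_e$, put $u_j(e)=0$.

Let $i$ be the shallowest layer in which the patterns do not all agree. A bar will denote restriction to the first $m_i$ coordinates. By (4.2), every unit $h$ in layer $i$ or deeper satisfies
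$$\sum_j\lambda_ju_j(h)\,\bar{\mathbf w}_j=\mathbf 0. \tag{C.1}$$
Applying $a_e$, for a unit $e$ in layer $i$, we obtain
$$\sum_{j\in T_h\setminus T_e}\lambda_ju_j(h)\,a_e(\mathbf w_j)=0. \tag{C.2}$$
Every term in (C.2) is non-zero, so
$$|T_h\setminus T_e|\ne1. \tag{C.3}$$
Also, any two of the vectors $\bar{\mathbf w}_j$ are independent, because $(g,f)$ maps them to the distinct vectors $(1,z_j)$.

Call a unit of layer $i$ *varying* if it lies in some but not all of the patterns.

**Step 1: $t=6$, and $|T_e|=3$ for every varying unit $e$.**

By (C.1) and pairwise independence, $|T_e|\ge3$. If exactly one pattern avoided $e$, any of its units $h$ in layer $i$ would violate (C.3). If exactly two did, a unit $h$ belonging to just one of them would violate (C.3). So at least three patterns avoid $e$, which proves the claim.

**Step 2: if $e$ is varying, say $T_e=\{1,2,3\}$, then $P_1,P_2,P_3$ do not all agree in layer $i$.**

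Suppose that they do, and choose $e'\in P_4\setminus P_1$ in layer $i$. Then $T_{e'}=\{4,5,6\}$. For $j\le3$, neither $\mathbf w_j$ nor any $u_j(h)$ involves the coefficients of $a_{e'}$. Normalize $\lambda_1=1$. Equation (C.1) with $h=e$ determines $\lambda_2$ and $\lambda_3$, so these do not involve $a_{e'}$ either.

Choose $h\in P_1\setminus P_2$. Equation (C.2) for $h$ and $e'$ is now an identity that is linear in the coefficients of $a_{e'}$. Therefore
$$\sum_{j\le3}\lambda_ju_j(h)\,\bar{\mathbf w}_j=\mathbf 0 .$$
This sum has one or two non-zero terms, contradicting pairwise independence.

**Step 3: in the same notation, $P_j=R+e_j$ for $j=1,2,3$, with a common set $R$ and distinct units $e_j\notin R$ in layer $i$.**

By Step 2, after renumbering there is a unit $e_2\in P_2\setminus P_1$ in layer $i$. It is not in $P_3$, since otherwise $T_e\setminus T_{e_2}=\{1\}$.

By (C.1), $\bar{\mathbf w}_2$ lies in the plane $\Pi$ spanned by $\bar{\mathbf w}_1$ and $\bar{\mathbf w}_3$. This plane does not depend on $a_{e_2}$. Let $\mathbf v$ be the dual vector $\mathbf v_{e_2}$ for the pattern $P_2$. Differentiating with respect to $a_{e_2}$ in the direction $g$, we find from (4.2) that $\bar{\mathbf v}\in\Pi$. Since $g(\mathbf v)=0$ and $f(\mathbf v)\ne0$, the vectors $\bar{\mathbf w}_2$ and $\bar{\mathbf v}$ span $\Pi$, and
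$$\bar{\mathbf w}_1=\bar{\mathbf w}_2+\tau\bar{\mathbf v}$$
for some $\tau$.

Choose $e_1\in P_1\setminus P_2$ in layer $i$. The forms $a_{e_1}$ and $f$ involve only the first $m_i$ coordinates. Hence $a_{e_1}(\mathbf w_2+\tau\mathbf v)=0$, so that $\mathbf w_2+\tau\mathbf v=\mathbf w_Q$ for $Q=P_2-e_2+e_1$. Applying $f$ gives $z_Q=z_1$, and Lemma 4.1(a) gives $P_1=Q$. The same argument applies to $P_3$, so we may take $R=P_2-e_2$.

**Step 4: the six patterns form an octahedron.**

Write $R=S+e$. Each of $e_1,e_2,e_3$ is varying and lies in exactly one of $P_1,P_2,P_3$. By Step 1, it lies in exactly two of $P_4,P_5,P_6$. By Step 3 applied to $e_j$, those two patterns are adjacent to $P_j=S+e+e_j$. They avoid $e$, so they contain $S$.

Consequently each of $P_4,P_5,P_6$ contains at most two of $e_1,e_2,e_3$. There are six incidences in all, so each contains exactly two. These three patterns are therefore $S+e_1+e_2$, $S+e_1+e_3$ and $S+e_2+e_3$, as claimed.

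### C.3. The Pairing

Suppose that (5.1) holds. By Section C.2 the six patterns form an octahedron, and any five of their slopes are algebraically independent. The ideal of relations among the six slopes is thus a prime ideal of height one. It is principal, and its generator involves all six variables.

For any pairing, the determinant in (5.1) is a non-zero polynomial of degree one in each variable. If it vanishes on the slopes, it is a constant multiple of that generator. So the determinants for the given pairing and for the pairing into opposites are proportional. Two variables occur together in four monomials of the determinant if they are paired, and in two otherwise. The two pairings therefore coincide. ∎

## Appendix D. Proof of Lemma 5.4

The map $\pi$ is injective and preserves slopes. Identify the neighbors of $P$ with exchanges. Two of them are adjacent exactly when they remove the same unit or insert the same unit.

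In layer $i$, call the $s_i$ exchanges that remove a fixed unit an *insertion line*. Call the $\ell_i$ exchanges that insert a fixed unit a *removal line*. The graph on the neighbors has one connected component per layer, and its maximal cliques are the lines. Within a component, two distinct lines have the same type exactly when they are disjoint.

The graph therefore determines the depth and the unordered pairs $\{\ell_i,s_i\}$. The sums $\ell_i+s_i$ strictly increase in $\mathcal M$ and do not decrease in $\mathcal M'$. Hence $\pi$ matches layer $i$ with layer $i$, and $m_i'=m_i$. In each layer $\pi$ either preserves the two types of lines or interchanges them. In the second case we call the layer *flipped*, and then $\ell_i'=s_i$ and $s_i'=\ell_i$.

Two neighbors of $P$ in different layers have exactly one common neighbor other than $P$, namely the pattern obtained by making both exchanges. The same holds at $\pi(P)$. So $\pi$ respects the combination of two exchanges from different layers.

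**Grids.** Take a line of size $\rho$ in layer 1 and a line of size $\sigma$ in a layer $j>1$. Their *grid* consists of the $(\rho+1)(\sigma+1)$ patterns obtained by making at most one exchange from each line. By the above, $\pi$ matches the grids at $P$ with those at $\pi(P)$.

Write $p\to q$ for the exchanges in layer 1 and $p'\to q'$ for those in layer $j$, and use the notation of (4.1). The following three statements hold in every regular model.

1. *An (removal, insertion) grid has algebraically independent slopes.* Here $q$ and $p'$ are fixed. There is a single $\mu$, and each double exchange has its own $\eta=A_{q'p}$. By Lemma 4.1(c), $z_P$ and all the $\alpha,\beta,\eta$ are independent over $\mathbb Q(\mu)$. Formula (4.1) is a Möbius function of $\eta$ with determinant $(\alpha-\mu)(\beta-\mu)\ne0$. Replacing each $\eta$ by the corresponding $\zeta$ therefore preserves independence.

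2. *If both lines have the same type, $\rho\ge2$ and $\sigma\ge3$, the slopes are dependent.* They are rational functions of $z_P$ and $2\rho+2\sigma$ entries of $A$, and $1+2\rho+2\sigma<(\rho+1)(\sigma+1)$.

3. *An (insertion, removal) grid with $\sigma>\rho$ has dependent slopes.* Here $p$ and $q'$ are fixed. The slopes are rational functions of $z_P$, the $\rho$ numbers $\alpha$, the $\sigma$ numbers $\beta$, a single $\eta$, and the $\rho\times\sigma$ matrix $(A_{qp'})$. The form $g$ is a combination of the layer-1 unit forms with all coefficients non-zero. Both $g$ and the layer-1 forms of $P$ annihilate every $\mathbf v_{p'}$, so the rows of this matrix are linearly dependent. Its entries thus have transcendence degree at most $(\rho-1)(\sigma+1)$. The total is at most
$$2+\rho+\sigma+(\rho-1)(\sigma+1)=\rho\sigma+2\rho+1<(\rho+1)(\sigma+1).$$

**No layer is flipped.** For $j>1$ we have $s_j\ge c_j+\ell_1>\ell_1\ge2$, and likewise in $\mathcal M'$. Suppose that some layer is flipped. Take $j=2$ if layer 1 is flipped, and otherwise let $j$ be any flipped layer.

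A (removal, insertion) grid of $\mathcal M'$ in layers $1$ and $j$ has independent slopes by statement 1. Its preimage in $\mathcal M$ has the same slopes and is of one of the following kinds.

| Flipped among $1,j$ | Type in $\mathcal M$ | Sizes |
|---|---|---|
| only $1$ | (insertion, insertion) | $\rho=s_1\ge2$, $\ \sigma=s_j\ge3$ |
| only $j$ | (removal, removal) | $\rho=\ell_1\ge2$, $\ \sigma=s_j'\ge3$ |
| both | (insertion, removal) | $\sigma=s_j'>\ell_1'=\rho$ |

In each case the slopes are dependent by statement 2 or 3, a contradiction.

The architectures therefore agree. Lines are indexed by their fixed units, so the action of $\pi$ on lines gives a bijection of the units in each layer. After relabeling $\mathcal M'$ by these bijections, $\pi$ is the identity on the star. By Lemma 5.1, the two models have the same normalized dictionaries. ∎

## Appendix E. Proof of Theorem 6.1

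We use two published results.

- A list of $h$ polynomials of degree at most $D$ in $v$ variables has at most $\binom{hD+v}{v}\le(hD+1)^v$ zero-patterns [18].
- Consider a semialgebraic family of sets of VC dimension at most $V$, and let $0<\varepsilon\le\frac12$. Draw at least $C_0\varepsilon^{-1}(V\log(1/\varepsilon)+\log(1/\delta))$ independent samples from a Borel distribution, where $C_0$ is an absolute constant. With probability at least $1-\delta$, every set in the family that contains all the samples has measure at least $1-\varepsilon$ [19].

**Most subspaces are shared.** Consider the signal sets $\mathcal X'$ of all models of the given architecture. Whether $\mathbf x\in\mathcal X'$ is determined by which minors of
$$\begin{pmatrix}\mathbf D'_{(k)}&\mathbf x\\ \mathbf D'_{(2,k)}&\mathbf 0\\ \vdots&\vdots\\ \mathbf D'_k&\mathbf 0\\ \mathbf I&\mathbf 0\end{pmatrix}$$
vanish, since membership in each $X'_Q$ is the solvability of a linear subsystem. There are at most $4^N$ minors. For fixed $\mathbf x$, each has degree at most $N^2$ in at most $N^2$ dictionary entries. If $V$ points are shattered, then
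$$2^V\le(V4^NN^2+1)^{N^2},$$
so $V=O(N^3)$.

Take $\varepsilon=N^{-4}$. With probability at least $1-\delta$, every $\mathcal X'$ containing the samples has measure at least $1-\varepsilon$. On this event, fix a competitor $\mathcal M'$ as in the theorem. Call a pattern $Q$ *good* if $X_Q$ is a pattern subspace of $\mathcal M'$. If $Q$ is not good, the dimension bound makes $X_Q\cap\mathcal X'$ a finite union of proper subspaces of $X_Q$, hence a null set. So at most a fraction $\varepsilon$ of the patterns are not good.

**One star is shared.** A pattern $P$ has $\Delta=\sum_i\ell_is_i\le N^2/4$ neighbors. Its star has at most $\Delta+2\binom\Delta2=\Delta^2$ adjacent pairs that involve a neighbor. Choose an octahedron containing each such pair. The union $\mathcal W$ of these octahedra contains the star and has at most $6\Delta^2<N^4$ patterns.

Permute the units of each layer uniformly at random. The image of each member of $\mathcal W$ is a uniform pattern. By the union bound, some image of $\mathcal W$ consists entirely of good patterns. Replace $P$ and $\mathcal W$ by these images, and choose $\pi$ on $\mathcal W$ with $X'_{\pi(Q)}=X_Q$.

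By Lemma 5.2 we may assume that $\mathcal M'$ is generic, and hence regular. Lemma 5.3, applied to the chosen octahedra, gives hypothesis 1 of Lemma 5.4. In particular, $\pi$ is an injective, edge-preserving map between the two graphs of neighbors. The architectures agree, so these graphs have equally many vertices and equally many edges. Thus $\pi$ is an isomorphism between them, which is hypothesis 2. Lemma 5.4 shows that $\mathcal M'$ is equivalent to $\mathcal M$. ∎
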